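# A Simpler Hardness Proof for Opinion Intervals in Signed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Friendly and hostile interactions in a social network can be explained by giving each user an interval of acceptable opinions, so that the intervals of friends meet and those of enemies do not. Blohm, Chen, Gionis, and Neumann proved that finding such intervals is NP-hard even if the friendly interactions form a single cycle. We prove their theorem in full with a simpler reduction. Instead of confining each gadget to prescribed regions of the line, we make the cycle zigzag across one point. This requires three kinds of negative edges and one short lemma, and it yields instances of linear size.

## 1 Introduction

Conflicts between the users of a social network are commonly recorded in a *signed graph*, whose positive and negative edges stand for agreement and disagreement. To explain these signs by opinions, Blohm, Chen, Gionis, and Neumann [2] proposed BEST INTERVAL APPROXIMATION: choose an interval for every vertex so that as many edges as possible are satisfied. A positive edge is satisfied by intersecting intervals, and a negative edge by disjoint ones.

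If the positive edges form a path, all edges can be satisfied. The main theorem of [2] says that closing the path into a cycle already makes the problem NP-hard. Its proof divides the line into a left, a middle, and a right region, and then uses five lemmas to locate the intervals of the gadgets. In this paper, we show that these intervals need not be located. It suffices that all gadgets pass through a common point, and this is much easier to enforce.

**Our results.** First, we give a new reduction that proves all parts of the hardness theorem [2, Theorem 2.2]. We separate consecutive gadgets on the cycle by *anchor* vertices, which are forced alternately to the left and to the right of one point. Each gadget connects two anchors, so it covers this point. The middle region, the two helper vertices of [2], and the constraints that confine the gadget vertices and keep them pairwise disjoint all disappear.

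Second, the instances become sparse: their size is linear in that of the input digraph $H=(V,E)$. Table 1 compares the two reductions. The approximation scheme of [2] is an independent result, which we do not revisit.

Table 1: The two reductions from a digraph $H=(V,E)$.

| | Blohm et al. [2] | This paper |
|---|---|---|
| Special vertices | 7 | 4 |
| Kinds of negative edges | 6 | 3 |
| Structural lemmas | 5 | 1 |
| Number of negative edges | $\Theta(\lvert V\rvert^2)$ | $O(\lvert V\rvert+\lvert E\rvert)$ |

**Related work.** The closest work is [2], which contains the only earlier proof of the theorem that we know. We keep several of its ingredients: two end vertices that are hostile to all their non-neighbors on the cycle, a three-vertex path for each input vertex, the nested layout of these paths for YES-instances, and the observation that cutting the cycle removes all conflicts. Our contribution is the alternating anchors and the crossing argument of Lemma A.1.

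Both reductions build on Cygan et al. [3], who studied a related embedding problem for signed graphs. The encoding of an acyclic bipartition is due to them: the two classes lie on the two sides of a center, and each is topologically ordered by the distance from it. Their center is a vertex of high positive degree, which a cycle does not have.

Asking whether all edges can be satisfied is the interval graph sandwich problem, shown to be NP-complete by Golumbic and Shamir [4]. Àlvarez, Díaz, and Serna [1] proved hardness on caterpillars with hairs of length at most two. Neither statement covers cycles. Finally, we use the standard fact that a path avoiding an interval stays on one side of it, which underlies the asteroidal triples of Lekkerkerker and Boland [5].

**Preliminaries.** In a signed graph $G=(V,E^+\cup E^-)$, the sets $E^+$ and $E^-$ are disjoint, and we put $G^+=(V,E^+)$. An *interval* is any non-empty convex subset of $\mathbb{R}$. We use two elementary facts. Of two disjoint intervals, one lies entirely to the left of the other. If consecutive members of a finite sequence of intervals intersect, then their union is an interval.

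## 2 Problem Definition and Theoretical Results

We begin by recalling the problem from [2].

**Problem 2.1** (BEST INTERVAL APPROXIMATION)**.** The input is a signed graph $G=(V,E^+\cup E^-)$. Choose intervals $I_v$, $v\in V$, so as to maximize
$$\big|\{\{u,v\}\in E^+ : I_u\cap I_v\neq\emptyset\}\big|+\big|\{\{u,v\}\in E^- : I_u\cap I_v=\emptyset\}\big|.$$

A choice that satisfies every edge is called a *conflict-free interval representation*.

### 2.1 Computational hardness

The reduction starts from ACYCLIC DIGRAPH PARTITION. A digraph $H=(V,E)$ is a YES-instance of this problem if $V$ splits into two sets $V_1,V_2$, neither of which contains a directed cycle. Deciding this is NP-complete [3, Section 4.1], and we use no other outside result.

**Theorem 2.2** (Blohm et al. [2])**.** *From any instance $H=(V,E)$ of* ACYCLIC DIGRAPH PARTITION *one can compute, in polynomial time, a signed graph $G=(V',E^+\cup E^-)$ such that:*

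1. *$G$ has a conflict-free interval representation if and only if $H$ is a YES-instance.*
2. *If $H$ is a NO-instance, then $G$ has such a representation after one edge is deleted.*
3. *$G^+$ is a cycle, $|V'|=O(|V|)$, and $|E^+\cup E^-|<\binom{|V'|}{2}$.*

*In particular,* BEST INTERVAL APPROXIMATION *is* NP-*hard.*

As noted in [2], it is therefore NP-hard to distinguish instances with no violated edge from instances with one. Unless P = NP, the minimum number of violated edges cannot be approximated within any factor, and the problem is not fixed-parameter tractable in this number.

The proof is in Appendix A, and its idea is as follows. Each vertex $v$ of $H$ becomes a short positive path. The intervals of this path cover an interval $J_v$, and its middle vertex marks a point $p_v\in J_v$. For an arc $(u,v)$, negative edges say that $p_v\notin J_u$. The anchors force all $J_v$ to share a point, say $0$. Hence every arc either changes sides or leads strictly away from $0$, and neither side contains a directed cycle.

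## 3 Conclusion

We showed that hardness on cycles follows from one structural property, a point common to all gadgets, and that alternating anchors enforce it. Our four special vertices have linearly many negative edges. It would be interesting to know whether the problem remains hard on cycles when all negative degrees are bounded.

## A Hardness Result

We may assume that $H$ has no loops, since a digraph with a loop can be replaced by a fixed loopless NO-instance, such as the complete digraph on three vertices. After adding an isolated vertex if necessary, let $V=\{1,\dots,n\}$ with $n$ odd.

### A.1 Construction

The graph $G$ has four special vertices $S,T,L,R$, *anchors* $Y_0,\dots,Y_n$, and a *gadget* $A_v,X_v,B_v$ for each $v\in V$. The positive edges form the cycle
$$L,\ S,\ Y_0,\ \underbrace{A_1,X_1,B_1},\ Y_1,\ \underbrace{A_2,X_2,B_2},\ Y_2,\ \dots,\ \underbrace{A_n,X_n,B_n},\ Y_n,\ T,\ R,\ L.$$
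The negative edges are given by three rules:

- **(N1)** Join each of $S$ and $T$ to all other vertices except its two neighbors on the cycle.
- **(N2)** Join $Y_i$ to $L$ if $i$ is odd, and to $R$ if $i$ is even.
- **(N3)** For each arc $(u,v)\in E$, join $X_v$ to $A_u$, $X_u$, and $B_u$.

No rule joins two neighbors on the cycle, so $E^+\cap E^-=\emptyset$. There are $4n+5$ vertices and $O(n+|E|)$ edges, and the pair $\{L,X_1\}$ carries no edge. Thus $G$ is computable in polynomial time and has property (3). Figure 1 shows an example.

```
         -5  -4  -3  -2  -1   0   1   2   3   4   5
S         o
Y0        [---------------]
gadget 1              x-----------]
Y1                                o
gadget 2                  [---------------x
Y2                        o
gadget 3                  [-------------------x
Y3                                [---------------]
T                                                 o
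R                             [-------------------]
L         [-------------------]
```

Figure 1: The representation from Section A.3 for the directed triangle $1\to2\to3\to1$, with $V_1=\{1\}$ and $V_2=\{2,3\}$. The rows follow the positive cycle, and `x` marks $X_v$.

### A.2 Structural lemma

Given intervals for the vertices of $G$, write $J_v=I_{A_v}\cup I_{X_v}\cup I_{B_v}$. In a conflict-free representation, the intervals along any positive path have an interval as their union. In particular, $J_v$ is an interval.

**Lemma A.1.** *In every conflict-free interval representation of $G$, the intervals $J_1,\dots,J_n$ have a common point.*

*Proof.* Since $\{L,R\}$ is positive, we can pick $z\in I_L\cap I_R$. Since $\{S,T\}$ is negative, we may assume, after reflecting the line, that $I_S$ lies to the left of $I_T$.

Let $i$ be odd. The positive path $Y_i,\dots,Y_n,T$ avoids $S$ and its neighbors $L$ and $Y_0$. By (N1), the union of its intervals is disjoint from $I_S$. This union contains $I_T$, so it lies to the right of $I_S$, and hence so does $I_{Y_i}$. By (N1) and (N2), $I_{Y_i}$ is also disjoint from the larger interval $I_S\cup I_L$, which contains $z$. Therefore $I_{Y_i}$ lies to the right of $z$.

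Let $i$ be even, so that $i<n$. The mirrored argument, with the path $S,Y_0,\dots,Y_i$ and the interval $I_T\cup I_R$, shows that $I_{Y_i}$ lies to the left of $z$.

Each interval $J_v$ meets both $I_{Y_{v-1}}$ and $I_{Y_v}$. These lie on opposite sides of $z$, so $z\in J_v$. $\square$

### A.3 Proof of Theorem 2.2

It remains to prove properties (1) and (2).

*From a partition to intervals.* Suppose that $H[V_1]$ and $H[V_2]$ are acyclic. List $V_1$ and then $V_2$, each in topological order, and number the list $2,\dots,n+1$. Let $p_v$ be the number of $v$, taken with a minus sign if $v\in V_1$. With $N=n+2$, set
$$
\begin{aligned}
&I_S=\{-N\}, && I_L=[-N,0], && I_{Y_0}=[-N,-1],\\
&I_T=\{N\}, && I_R=[0,N], && I_{Y_n}=[1,N].
\end{aligned}
$$
Each remaining anchor $Y_i$ receives $\{-1\}$ if $i$ is even and $\{1\}$ if $i$ is odd. Finally, let $I_{X_v}=\{p_v\}$, and let $I_{A_v}=I_{B_v}$ be the smallest interval containing $-1$, $1$, and $p_v$.

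Any two neighbors on the cycle share one of the points $0,\pm1,\pm N,p_v$, so the positive edges are satisfied. For the negative edges:

- **(N1)** The point $-N$ lies only in $I_S,I_L,I_{Y_0}$, and the point $N$ lies only in $I_T,I_R,I_{Y_n}$.
- **(N2)** The odd anchors lie in $[1,N]$ and miss $I_L$. The even anchors lie in $[-N,-1]$ and miss $I_R$.
- **(N3)** Let $(u,v)\in E$. Either $p_u$ and $p_v$ have opposite signs, or $|p_v|>|p_u|$ by the topological order. Since $|p_v|>1$, in both cases $p_v\notin J_u$.

Hence the representation is conflict-free. If intervals of positive length are preferred, extend every interval by $1/3$ at both ends. All endpoints were integers, so no new pair intersects.

*From intervals to a partition.* Take a conflict-free representation. By Lemma A.1, we may translate it so that $0\in J_v$ for all $v$. Pick any points $p_v\in I_{X_v}$, and put
$$V_1=\{v: p_v<0\},\qquad V_2=\{v:p_v\ge0\}.$$
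For an arc $(u,v)$, the interval $J_u$ contains $0$ and $p_u$, but by (N3) it does not contain $p_v$. If $u$ and $v$ belong to the same class, this forces $|p_v|>|p_u|$. So neither class contains a directed cycle, and $H$ is a YES-instance. This proves (1).

*One deletion suffices.* Delete the positive edge $\{L,R\}$, and give the $j$-th vertex of the remaining positive path the interval $[j,j+1]$. Two vertices have intersecting intervals exactly when they are consecutive on this path, so all remaining edges are satisfied. This proves (2).

By (1), the optimum of Problem 2.1 on $G$ equals $|E^+\cup E^-|$ exactly when $H$ is a YES-instance. Hence BEST INTERVAL APPROXIMATION is NP-hard. $\square$
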